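\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace,hyperref}

\newcommand{\fan}{\textbf{FAN}\xspace}
\newcommand{\trim}{\textbf{TRIM}\xspace}
\newcommand{\recal}{\textbf{RECAL}\xspace}
\newcommand{\nemsis}{\textbf{NEMSIS}\xspace}
\newcommand{\kld}{\mathrm{KLD}}
\newcommand{\ba}{\mathrm{BA}}
\newcommand{\nss}{\mathrm{NSS}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\ve}{\mathbf e}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}
\newcommand{\vr}{\mathbf r}
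\newcommand{\vR}{\mathbf R}
\newcommand{\vS}{\mathbf S}
\newcommand{\vC}{\mathbf C}
\newcommand{\sn}[1]{\left\|#1\right\|_\star}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}

\title{Online Optimization Methods for\\Non-monotone Quantification Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of class prevalence, or \emph{quantifiers}, can be trained by maximizing a performance measure that depends on the average rewards a linear model earns on the two classes. Kar et al.\ (KDD 2016) gave a streaming algorithm with error $O(\log(1/\delta)/\sqrt T)$ for smooth, Lipschitz, nested concave measures. Their proof, like later analyses of nested convex problems, also needs the measure to increase with both rewards. Quantification measures lack this property, and we show that without it the theorem is false unless $\mathrm{NP}=\mathrm{RP}$.

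In this paper we prove a stronger theorem that does apply to quantification. For models with an intercept and the hinge reward, we show that the reward pairs of all models that are no worse than chance form a convex set. This leads to a one-pass algorithm that competes with all such models under \emph{every quasi-concave measure}. The measure need not be monotone, concave, smooth or Lipschitz, and for the usual quantification measures the comparison extends to the whole model space. The loss is at most the effect of perturbing the reward of a class of prevalence $p$ by $O(\sqrt{\log(1/\delta)/(pT)})$, and we show that this radius is optimal. The algorithm spends $O(d\log T)$ time per data point, and a variant for Lipschitz measures spends $O(d)$. The same benchmark is also met by the true, count-based performance of a single thresholded linear model.
\end{abstract}

\section{Introduction}
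\label{sec:intro}

\emph{Quantification} \cite{forman} asks what fraction of an unlabeled population falls in each class. With two classes, an estimate $\hat p$ of the true prevalence $p$ is usually scored by the Kullback-Leibler divergence
\begin{equation}
\kld(p,\hat p)=p\log\frac{p}{\hat p}+(1-p)\log\frac{1-p}{1-\hat p}.
\end{equation}
A predictor can achieve $\hat p=p$ by making many errors that cancel. For this reason, a quantification score is often combined with a classification score into a \emph{hybrid} measure \cite{barranquero,kar}.

These measures are not averages of losses on individual points, so ordinary stochastic gradient methods do not apply to them. Kar, Li, Narasimhan, Chawla and Sebastiani \cite{kar} replace the true positive and true negative rates of a linear model $\w$ by concave surrogate rewards $P(\w)$ and $N(\w)$. They consider measures $\Psi(\zeta_1(P,N),\zeta_2(P,N))$ built from smooth, Lipschitz, concave functions. Their main result \cite[Theorem 3]{kar} states that after $T$ points, with probability $1-\delta$, their algorithm \nemsis is within $O(\log(1/\delta)/\sqrt T)$ of the best model.

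The proof \cite[Appendix B]{kar} uses a further hypothesis, namely that $\zeta_1$ and $\zeta_2$ increase in both arguments. This fails for each of the three nested measures listed in that paper. The reason is inherent to quantification. The predicted prevalence $\hat p=pP+(1-p)(1-N)$ is a \emph{difference} of concave functions of $\w$, and it is penalized for deviating in either direction. The objective is therefore not concave in $\w$, and we shall see that maximizing it can be NP-hard. A second difficulty is that the bound is proportional to global Lipschitz constants, which are infinite for $\kld$ and grow like $1/s$ when $\kld$ is smoothed with parameter $s$.

In this paper we remove both difficulties. We show that an intercept restores convexity in the space of rewards, as long as one stays above chance level (Theorem~\ref{thm:convex}). Our main result (Theorem~\ref{thm:fan}) uses this to optimize an arbitrary quasi-concave measure in one pass. It covers the nested concave and the pseudo-concave measures of \cite{kar} together, and its error depends only on the behavior of the measure near the optimum. For Lipschitz measures we obtain the optimal rate at the same cost per point as \nemsis (Theorem~\ref{thm:trim}). We then carry the guarantee over to true counts (Theorem~\ref{thm:count}). Finally, we prove that the dependence on $T$, $\delta$ and the class proportions is optimal (Theorem~\ref{thm:lower}), and that neither the intercept nor the restriction to models above chance can be dropped (Theorem~\ref{thm:hard}).

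\section{Related Work}

\noindent\textbf{Quantification methods.} Training a model directly for a quantification measure was proposed, in the batch setting, in \cite{barranquero,esuli}. The streaming methods of \cite{kar} build on the primal-dual and alternating methods of Narasimhan et al.\ \cite{nkj}. We adopt the setting of \cite{kar}.\\

\noindent\textbf{Non-decomposable measures.} Narasimhan, Cotter and Gupta \cite{ncg} obtain a $\widetilde O(1/\sqrt T)$ rate, with a randomized mixture of models, for convex Lipschitz losses that are monotone in each rate. Methods based on a class probability estimator or a cost-sensitive oracle are available for concave and linear-fractional measures \cite{omma,solo,consistent}. They compete with all classifiers, but their bounds contain the error of the estimator or oracle. Alabi et al.\ \cite{alabi} reduce any Lipschitz function of a constant number of losses to polynomially many linear problems. For non-monotone functions their reduction needs to solve linear problems with negative weights, which for hinge rewards is NP-hard by Theorem~\ref{thm:hard}.\\

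\noindent\textbf{Geometry of attainable rewards.} It is well known that the vectors \emph{dominated} by attainable concave rewards form a convex set (see e.g., \cite{martinez}). For count-based rates, points under an ROC curve can be reached by randomizing with trivial classifiers \cite{hardt}. Theorem~\ref{thm:convex} is an analogue of this idea for surrogate rewards in which the result is a single model, obtained by an affine change of scores as in Platt scaling \cite{platt}. Khalili et al.\ \cite{khalili} reduce one particular non-monotone problem, that of equalizing two convex losses, to convex programs.\\

\noindent\textbf{Stochastic optimization.} Zhang and Lan \cite{zhanglan} attain the $1/\sqrt T$ rate for nested convex problems without smoothness, so removing that assumption alone would not be new. Their theory requires Lipschitz convex layers, and a monotone outer layer unless the inner layer is affine. Our algorithms use two further ideas from the literature. Grids of cost-sensitive learners have been used for the F-measure, both offline \cite{parambath} and in parallel on a stream \cite{yan}. Searching over levels with an inexact solver is the basis of bisection and level-set methods \cite{lin,consistent}.

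\section{Problem Setting}
\label{sec:setting}

We receive $T$ independent points $(\x_t,y_t)$ from a distribution $\D$ on $\X\times\{-1,+1\}$, where $\X\subset\R^d$. As in \cite{kar}, the proportions $p$ of positives and $n=1-p$ of negatives are known. We name the classes so that $0<p\le n$, and write $p_y$ for the proportion of class $y$. The model space $\W\subset\R^d$ is compact and convex. Vectors in $\X$ and $\W$ have Euclidean norm at most $R_\X$ and $R_\W$.

The reward $r(\cdot,y)$ is concave and $L_r$-Lipschitz on $\R$, and $|r(\w^\top\x,y)|\le B_r$ on $\W\times\X$, where $B_r\ge1$. We put $M=B_r+L_rR_\X R_\W$. The reward vector of a model is
\[
\vR(\w)=(P(\w),N(\w))=\big(\E[r(\w^\top\x,y)\mid y=1],\ \E[r(\w^\top\x,y)\mid y=-1]\big).
\]
The $t$-th point gives the unbiased estimate $\vr_t(\w)=r(\w^\top\x_t,y_t)\cdot(\mathbf 1(y_t=1)/p,\ \mathbf 1(y_t=-1)/n)$. Inequalities between vectors are coordinatewise. As the two classes are observed at different frequencies, we will use the notation
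\[
\sn{\z}=\max\{\sqrt p\,|z_1|,\sqrt n\,|z_2|\},\qquad \vu=(1/\sqrt p,1/\sqrt n),\qquad V_\lambda(\z)=\lambda\sqrt p\,z_1+(1-\lambda)\sqrt n\,z_2
\]
for $\z\in\R^2$ and $\lambda\in[0,1]$. Thus $\sn{\z}\le\epsilon$ means $-\epsilon\vu\le\z\le\epsilon\vu$, and $V_\lambda(\vu)=1$.

\begin{defn}[Intercept, Informative Models]
\label{def:intercept}
The problem \emph{has an intercept} if $r(\hat y,y)=\rho(y\hat y)$ with $\rho$ non-decreasing, and there are $b>0$ and models $\pm\vc\in\W$ such that $\vc^\top\x=b$ on $\X$ and $P(\w),N(\w)\le\rho(b)$ on $\W$. The models $t\vc$, $|t|\le1$, are called \emph{constant}. We write
\[
\Gamma=\{(\rho(tb),\rho(-tb)):|t|\le1\},\qquad\cU=\Gamma+\R^2_+,\qquad\W_+=\{\w\in\W:\vR(\w)\in\cU\}.
\]
The models in $\W_+$ are called \emph{informative}.
\end{defn}

In words, $\Gamma$ is the chance level, and a model is informative if it does at least as well as some constant model on both classes.\\

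\noindent\textbf{Examples of Reward Functions} For the hinge reward $\rho(s)=\min\{1,s\}$ we always take $b=1$. The condition then asks only that $\W$ contain the constant scores $\pm1$, as does a Euclidean ball of radius at least one when a feature is identically one. A model is informative exactly when $P(\w)+N(\w)\ge0$, the value achieved by $\w=\mathbf 0$. For any non-decreasing $\rho$, such as the logistic reward, it suffices that all scores lie in $[-b,b]$ and that $\W$ contain the constant scores $\pm b$.

\subsection{Performance Measures}
\label{sec:measures}

A performance measure is a function $F:\R^2\to[-\infty,\infty)$, and our goal is to maximize $F(\vR(\w))$. The value $-\infty$ encodes a domain or a constraint. We call $F$ \emph{monotone} if it is non-decreasing in both arguments.\\

\noindent\textbf{Quasi-concave measures} We call $F$ quasi-concave if every set $\{F\ge v\}$ is closed and convex. This includes the nested concave measures with a non-decreasing outer function $\Psi$ (as in all examples in \cite{kar}), whether or not $\zeta_1,\zeta_2$ are monotone. It also includes ratios of a non-negative concave function to a positive convex function.\\

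\noindent\textbf{Hybrid measures} Let $\ba(\z)=(z_1+z_2)/2$ and $\hat p(\z)=pz_1+n(1-z_2)$. We call a quasi-concave $F$ hybrid if $F=\Phi(\ba,\hat p)$, where $\Phi$ is non-decreasing in its first argument and $\Phi(0,\cdot)$ is maximized at $p$.

\begin{table}[t]
\centering
\caption{Measures studied in \cite{kar}. Each is set to $-\infty$ outside its domain, and $\kld$ is not smoothed. We let $Q_\beta=0$ at $\ba=\nss=0$, and BKReward $=0$ where $\kld=\infty$.}
\label{tab:measures}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Name & Expression & Domain\\\hline
NegKLD & $-\kld(p,\hat p)$ & $0<\hat p<1$\\\hline
NSS & $1-(p-\hat p)^2$ & $\R^2$\\\hline
BAKLD & $c\cdot\ba-(1-c)\cdot\kld$, \ $0<c<1$ & $0<\hat p<1$\\\hline
$Q_\beta$ & $(1+\beta^2)\,\ba\cdot\nss/(\beta^2\ba+\nss)$ & $\ba\ge0,\ \nss\ge0$\\\hline
CQReward & $\ba/(2-\nss)$ & $\ba\ge0$\\\hline
BKReward & $\ba/(1+\kld)$ & $\ba\ge0,\ 0\le\hat p\le1$\\\hline
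\end{tabular}
\end{table}

All measures in Table~\ref{tab:measures} are hybrid. The first four are concave and the last two are concave-over-convex ratios. For the hinge reward with an intercept, \emph{every hybrid measure has an informative maximizer}. Indeed, the constant model $(p-n)\vc$ has $\ba=0$ and $\hat p=p$, while a model that is not informative has $\ba<0$ and hence value at most $\Phi(0,\hat p)\le\Phi(0,p)$.

\section{Stochastic Optimization Methods for Non-monotone Measures}

Let $\A=\{\z:\z\le\vR(\w)\text{ for some }\w\in\W\}$. This set is convex because $P$ and $N$ are concave. We call a pair $(\w,\z)$ with $\z\le\vR(\w)$ a \emph{certificate}. Our methods spend the first half of the stream finding a certificate with a large value of $F(\z)$. If $F$ is monotone, $\w$ is then a good model. Otherwise we need a model whose rewards \emph{equal} $\z$, and the following result supplies one.

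\begin{thm}[Hidden Convexity]
\label{thm:convex}
Suppose the problem has an intercept. If $\z\in\cU$ and $\z\le\vR(\w)$, then $\z=\vR(a\w+(1-a)t\vc)$ for some $a\in[0,1]$ and $t\in[-1,1]$. Consequently $\vR(\W_+)=\A\cap\cU$. For the hinge reward, this is the convex set $\A\cap\{z_1+z_2\ge0\}$.
\end{thm}

The proof, in Appendix~\ref{app:convex}, is a search procedure for $(a,t)$. Algorithm~\ref{alg:recal} runs it on the second half of the stream. Here and below, $\delta\in(0,1)$, $C$ is a sufficiently large universal constant, and
\begin{equation}
\label{eq:eps}
\epsilon_T=CM\sqrt{\frac{\log(2/\delta)}{T}},\qquad\alpha=\frac{\epsilon_T}{4}.
\end{equation}
Throughout this section we assume $pT\ge C^2\log(2/\delta)$, that is, $\epsilon_T\le M\sqrt p$. For shorter streams, the uncertainty $\epsilon_T/\sqrt p$ in $P$ would exceed the bound $B_r$ on $|P|$.

\begin{algorithm}[t]
\caption{\recal: RECALibration of a certificate}
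\label{alg:recal}
\begin{algorithmic}[1]
\REQUIRE Measure $F$, certificate $(\w,\hat\z)$
\STATE $\z\leftarrow\hat\z-\alpha\vu$
\STATE \textbf{if} $\z\notin\cU$ \textbf{then return} a constant model maximizing $F$ over $\Gamma$
\STATE From the last $\lfloor T/2\rfloor$ points, build for each class a histogram of the scores $\w^\top\x$, rounded towards zero to multiples of $\alpha/(2L_r)$
\STATE Find $(a,t)$ by applying Lemma~\ref{lem:search} to these histograms, with target $\z$ and tolerance $\tau=\alpha$
\STATE \textbf{return} $a\w+(1-a)t\vc$
\end{algorithmic}
\end{algorithm}

Certificates are computed in epochs $j=0,\dots,E-1$. Given an initial width $\Delta_0$, let $\Delta_j=(3/4)^j\Delta_0$ and let $E$ be the first index with $\Delta_E<\alpha$. Put
\begin{equation}
\label{eq:schedule}
\kappa_j=\log\frac1\delta+5+E-j,\qquad m_j=\left\lceil\frac{2^{14}\kappa_jM^2}{\alpha\Delta_j}\right\rceil,\qquad m'_j=m_j+\frac{\kappa_j}{p}.
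\end{equation}
In epoch $j$, models start anywhere in $\W$ and take projected supergradient steps with weights $\lambda_t\in[0,1]$:
\begin{equation}
\label{eq:ascent}
\w_{t+1}=\Pi_\W\big(\w_t+\eta_j\nabla_\w V_{\lambda_t}(\vr_t(\w_t))\big),\qquad\eta_j=\frac{R_\W}{L_rR_\X\sqrt{m'_j}}.
\end{equation}
We count $O(d)$ time for a projection, as for a Euclidean ball. Like the dual steps of \nemsis, our algorithms access $F$ through optimization problems in at most two variables, whose size does not depend on $d$. We call these \emph{planar problems}, assume that they are solved exactly, and count them separately.

\subsection{Quasi-concave Performance Measures}

A general quasi-concave measure has no Lipschitz constant. We therefore express errors through its arguments.

\begin{defn}[Perturbed Measure]
For $\epsilon\ge0$, let $F_\epsilon(\z)=\min\{F(\z+\ve):|e_1|\le\epsilon/\sqrt p,\ |e_2|\le\epsilon/\sqrt n\}$.
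\end{defn}

For quasi-concave $F$ the minimum is attained at a corner. Hence $F_\epsilon$ is the minimum of four translates of $F$, and is quasi-concave. Our algorithm maximizes the quasi-concave function $G$ that equals $F_{3\alpha}$ on $\{\sn{\z}\le2M\}$ and $-\infty$ elsewhere.

The algorithm, \fan, is outlined in Algorithm~\ref{alg:fan}. It maintains a weight $\lambda_j$ for which the optimal model nearly maximizes $V_{\lambda_j}(\vR(\cdot))$. Each epoch trains $O(\log T)$ cost-sensitive models, with weights at geometrically spaced distances from $\lambda_j$. Their rewards span a polygon inside $\A$. The next weight is obtained from a line that separates this polygon from all better reward vectors. Only the level sets of $F$ are ever used.

\begin{algorithm}[t]
\caption{\fan: Fan of AdaptiNg weights}
\label{alg:fan}
\begin{algorithmic}[1]
\REQUIRE Quasi-concave measure $F$, stream length $T$, confidence $\delta$
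\ENSURE Model $\hat\w\in\W$
\STATE $\lambda_0\leftarrow1$, $\Delta_0\leftarrow3M\sqrt p$
\FOR{$j=0,\dots,E-1$}
\STATE $k\leftarrow\lceil\log_2(16M/\Delta_j)\rceil$, \ $\Theta\leftarrow\{1,\frac12,\dots,2^{-k}\}$, \ $\Lambda\leftarrow\{(1-\theta)\lambda_j+\theta\beta:\theta\in\Theta,\ \beta\in\{0,1\}\}$
\STATE On the next $m_j$ points, run \eqref{eq:ascent} with each constant weight $\lambda\in\Lambda$ in parallel; let $\bar\w_\lambda$ be the average iterate
\STATE On the next $m_j$ points, compute the class-wise mean rewards $\hat\vR(\bar\w_\lambda)$; set $\z_\lambda\leftarrow\hat\vR(\bar\w_\lambda)-\frac{\Delta_j}{16}\vu$
\STATE $\A_j\leftarrow\mathrm{conv}\{\z_\lambda:\lambda\in\Lambda\}-\R^2_+$, \quad $\hat\z_j\leftarrow\arg\max_{\A_j}G$
\STATE Find convex weights $q_\lambda$ with $\hat\z_j\le\sum_\lambda q_\lambda\z_\lambda$; set $\tilde\w_j\leftarrow\sum_\lambda q_\lambda\bar\w_\lambda$
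\STATE Find $\mu\in[0,1]$ such that $V_\mu(\z)\ge\max_{\lambda\in\Lambda}V_\mu(\z_\lambda)$ whenever $G(\z)>G(\hat\z_j)$
\STATE Write $\mu=(1-\theta)\lambda_j+\theta\beta$ with $\theta\in[0,1]$ and $\beta\in\{0,1\}$
\STATE $\theta^-\leftarrow$ largest element of $\Theta$ not exceeding $\max\{\theta,2^{-k}\}$; \ $\lambda_{j+1}\leftarrow(1-\theta^-)\lambda_j+\theta^-\beta$
\ENDFOR
\STATE $(\tilde\w,\hat\z)\leftarrow$ the pair $(\tilde\w_j,\hat\z_j)$ with the largest $G(\hat\z_j)$
\STATE \textbf{return} $\tilde\w$ if $F$ is monotone, and \recal$(F,\tilde\w,\hat\z)$ otherwise
\end{algorithmic}
\end{algorithm}

We now state our main result. It is proved in Appendix~\ref{app:fan}. The key step shows that only eight of the models trained in an epoch need to be accurate, which keeps all factors of $\log T$ and $\log\log T$ out of the error.

\begin{thm}
\label{thm:fan}
Let $F$ be any quasi-concave measure, let $pT\ge C^2\log(2/\delta)$, and let $\epsilon_T$ be as in \eqref{eq:eps}. With probability at least $1-\delta$, the output $\hat\w\in\W$ of Algorithm~\ref{alg:fan} satisfies the following.
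\begin{enumerate}
\item If $F$ is monotone, then
\begin{equation}
\label{eq:main}
F(\vR(\hat\w))\ge\max_{\w\in\W}F_{\epsilon_T}(\vR(\w)).
\end{equation}
\item If $F$ is not monotone and the problem has an intercept, then \eqref{eq:main} holds with $\W_+$ in place of $\W$. It holds as written if $F\circ\vR$ has an informative maximizer, and in particular for every hybrid measure with the hinge reward.
\end{enumerate}
The algorithm makes one pass, takes $O(dT\log T)$ time and $O(d\log T+\sqrt T)$ memory, and solves $O(\log T)$ planar problems.
\end{thm}

\textit{Related work of Kar et al.}: Suppose that $F$ is Lipschitz in its two arguments, with constants $L_+$ and $L_-$, merely on the box of $\sn{\cdot}$-radius $\epsilon_T$ around an optimal reward vector. Then \eqref{eq:main} bounds the excess error by
\begin{equation}
\label{eq:rate}
CM\left(\frac{L_+}{\sqrt p}+\frac{L_-}{\sqrt n}\right)\sqrt{\frac{\log(2/\delta)}{T}}.
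\end{equation}
Part 1 thus covers the measures for which the proof of \cite[Theorem 3]{kar} is valid, with no new assumption on the model space. It replaces concavity by quasi-concavity, global constants by local ones, and $\log\frac1\delta$ by its square root. (The constant in \cite{kar} does not display $p$, although the rewards in its proof carry the weight $1/p$.) Part 2 covers the measures of Table~\ref{tab:measures}. For the ratio measures, the sample bound in \cite[Theorem 6]{kar} for accuracy $\epsilon$ is of order $\epsilon^{-2}(\log\log\frac1\epsilon+\log\frac1\delta)\log^4\frac1\epsilon$, whereas \eqref{eq:rate} gives $\epsilon^{-2}\log\frac2\delta$.

\subsection{Lipschitz Performance Measures}

\fan does $O(\log T)$ times more work per point than \nemsis. This factor can be avoided when a global Lipschitz constant is available, as \cite{kar} assume. Let $F$ be quasi-concave, and suppose that on $\{\sn{\z}\le3M\}$ it is finite and satisfies
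\[
|F(\z)-F(\z')|\le L_+|z_1-z_1'|+L_-|z_2-z_2'|.
\]
Put $L=L_+/\sqrt p+L_-/\sqrt n$. Algorithm~\ref{alg:trim} keeps an upper bound on the optimal value and a certificate whose value is close to it. Each epoch tests one level between the two, using the three-player dynamics of \cite{ncg}, and shrinks the gap by a quarter.

\begin{algorithm}[t]
\caption{\trim: level TRIMming}
\label{alg:trim}
\begin{algorithmic}[1]
\REQUIRE Quasi-concave measure $F$, Lipschitz constant $L$, stream length $T$, confidence $\delta$
\STATE $\Delta_0\leftarrow2M$, \ $\tilde\w\leftarrow$ any model, \ $\hat\z\leftarrow-M\vu$, \ $\bar v\leftarrow F(\hat\z)+L\Delta_0$
\FOR{$j=0,\dots,E-1$}
\STATE $v\leftarrow\bar v-L\Delta_j/4$, \ $K\leftarrow\{\z:\sn{\z}\le M,\ F(\z)\ge v\}$, \ $\lambda_1\leftarrow\frac12$
\STATE \textbf{if} $K=\emptyset$ \textbf{then} set $\bar v\leftarrow v$ and go to the next epoch
\FOR{the next $m_j$ points, indexed by $t=1,\dots,m_j$}
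\STATE $\z_t\leftarrow\arg\min_KV_{\lambda_t}$, \ $\vd_t\leftarrow\vr_t(\w_t)-\z_t$; update $\w_t$ by \eqref{eq:ascent}
\STATE $\lambda_{t+1}\leftarrow\Pi_{[0,1]}\big(\lambda_t-(V_1(\vd_t)-V_0(\vd_t))/(9M\sqrt{m'_j})\big)$
\ENDFOR
\STATE Let $\bar\w,\bar\z,\bar V$ be the averages of $\w_t,\z_t,V_{\lambda_t}(\vd_t)$ over the epoch
\STATE \textbf{if} $\bar V\ge-\Delta_j/4$ \textbf{then} $(\tilde\w,\hat\z)\leftarrow(\bar\w,\bar\z-\frac{\Delta_j}2\vu)$ \textbf{else} $\bar v\leftarrow v$
\ENDFOR
\STATE \textbf{return} $\tilde\w$ if $F$ is monotone, and \recal$(F,\tilde\w,\hat\z)$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:trim}
Let $F$ be as above. Let $\W'=\W$ if $F$ is monotone; otherwise suppose the problem has an intercept and let $\W'=\W_+$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:trim} satisfies
\[
F(\vR(\hat\w))\ge\max_{\w\in\W'}F(\vR(\w))-CM\left(\frac{L_+}{\sqrt p}+\frac{L_-}{\sqrt n}\right)\sqrt{\frac{\log(2/\delta)}{T}}.
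\]
The algorithm makes one pass, takes $O(dT)$ time and $O(d+\sqrt T)$ memory, and solves $O(T)$ planar problems.
\end{thm}

The proof is in Appendix~\ref{app:trim}.

\subsection{Count-based Performance Measures}

The results so far, like those of \cite{kar}, concern surrogate rewards. A deployed quantifier counts the positive predictions of a classifier $h$, and its performance is $F(\vC(h))$ where $\vC(h)=(\mathrm{TPR}(h),\mathrm{TNR}(h))$. For a non-monotone $F$, a good surrogate value does not imply a good value for $\mathrm{sign}(\w^\top\x)$. However, a certificate tells us where to put the threshold.

A \emph{threshold classifier} predicts $+1$ if $\w^\top\x$ exceeds a threshold and $-1$ if it is below, and tosses a biased coin on an exact tie. We replace the last line of \fan by the following step. Sort the scores $\tilde\w^\top\x$ of the last $\lfloor T/2\rfloor$ points, and choose the threshold at which the estimated predicted prevalence crosses $\hat p(\hat\z-\alpha\vu)$. This stores $O(T)$ scalars and does not change the order of the running time. Appendix~\ref{app:count} gives the details and proves the next two results.

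\begin{thm}
\label{thm:count}
Let $r$ be the hinge reward, and let $F$ be a hybrid measure that equals $-\infty$ whenever $\hat p\notin[0,1]$. With probability at least $1-\delta$, the resulting threshold classifier $h$ satisfies
\[
F(\vC(h))\ge\max_{\w\in\W}F_{\epsilon_T}(\vR(\w)).
\]
\end{thm}

Imposing the condition on $\hat p$ does not change the value of $F$ on any classifier. Note that the benchmark remains the surrogate optimum. We do not claim to compete with the best count-based value of a halfspace.

Since $F$ may encode a constraint, classification and quantification errors can be made to decay at different rates.

\begin{cor}
\label{cor:two}
Consider the hinge reward with an intercept. Let $\epsilon_T\le p/3$ and $\ba^*=\max\{\ba(\vR(\w)):\w\in\W,\ \hat p(\vR(\w))=p\}$. Let $F$ equal $\ba$ where $|\hat p-p|\le\sqrt2\,\epsilon_T$, and $-\infty$ elsewhere. Then $\vR(\hat\w)$ in Theorem~\ref{thm:fan} and $\vC(h)$ in Theorem~\ref{thm:count} each satisfy, with probability at least $1-\delta$,
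\[
\ba\ge\ba^*-CM\sqrt{\frac{\log(2/\delta)}{pT}}\qquad\text{and}\qquad\kld(p,\hat p)\le\frac{8C^2M^2\log(2/\delta)}{pn\,T}.
\]
\end{cor}

\textit{Related work of Narasimhan et al.}: Comparing count-based performance with a surrogate benchmark is an idea of \cite{ncg}. That work makes $\kld$ monotone by treating $\hat p$ and $1-\hat p$ as separate rates, each with its own concave lower bound. With the hinge, these two lower bounds sum to at most zero, whereas the two surrogate prevalences in our benchmark sum to one. Theorem~\ref{thm:count} also returns a single scoring function in place of a mixture, and needs neither concavity nor a Lipschitz constant.

\section{Lower Bounds}

We first show that the perturbation in \eqref{eq:main} has the right size. This holds for each monotone measure separately, and hence for each class separately, as one sees by taking $F=z_1$ or $F=z_2$.

\begin{thm}
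\label{thm:lower}
Let $r$ be the hinge reward and $\W=[-1,1]\times\{1\}$. Fix $\z\in[0,\frac34]^2$, $\delta\le\frac18$ and $pT\ge\log\frac1{4\delta}$, and let $\epsilon=\frac1{12}\sqrt{\log(\frac1{4\delta})/T}$. For every algorithm there is a distribution with prevalence $p$ and $M\le3$ on which, with probability at least $\delta$, the output satisfies, for every monotone $F$,
\[
F(\vR(\hat\w))\le F(\z-\epsilon\vu)=\max_{\w\in\W}F_\epsilon(\vR(\w)).
\]
\end{thm}

Next, we show that the two conditions in part 2 of Theorem~\ref{thm:fan} are needed for computational reasons.

\begin{thm}
\label{thm:hard}
Let $r$ be the hinge reward and $\W$ the Euclidean unit ball. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm finds an $\epsilon$-maximizer of $F\circ\vR$ over $\W$, with probability $2/3$ and in time polynomial in $d,M,1/p,1/\epsilon$, in either of the following cases.
\begin{enumerate}
\item $F$ is NegKLD, with any additive smoothing $s\in[0,\frac12]$, and there need not be an intercept.
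\item There is an intercept, $p=\frac12$, and $F$ is the linear measure $-(z_1+z_2)$.
\end{enumerate}
\end{thm}

On the instances used in the proof, both measures are nested concave with polynomially bounded Lipschitz and smoothness constants. So, unless $\mathrm{NP}=\mathrm{RP}$, the guarantee printed as \cite[Theorem 3]{kar} holds for no polynomial-time algorithm. The proofs are in Appendices~\ref{app:lower} and~\ref{app:hard}.

\section{Conclusion}

Quantification measures are not monotone in the class-wise rewards, and this makes them NP-hard to optimize over general model spaces. We showed that an intercept makes the problem tractable above chance level. There, any quasi-concave measure can be optimized in one pass and near-linear time, at the optimal rate. Our study is theoretical, and it is limited to two classes with known proportions and a fixed distribution. We leave open the extension to more classes, and whether \eqref{eq:main} can be achieved with $O(d)$ work per point for all quasi-concave measures.

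\appendix

\section{Deviation Bounds and Epoch Lengths}
\label{app:dev}

We use three standard results.
\begin{itemize}
\item \emph{Freedman's inequality} \cite{freedman}. If martingale differences are at most $B$ and their conditional variances sum to at most $W$, then their sum exceeds $\sqrt{2W\kappa}+\frac23B\kappa$ with probability at most $e^{-\kappa}$.
\item \emph{Online gradient ascent} \cite{zinkevich}. With step $\eta$ and supergradients $\mathbf g_t$ on a convex set of diameter $D$, the regret is at most $D^2/(2\eta)+\frac\eta2\sum_t\|\mathbf g_t\|_2^2$.
\item \emph{The Rademacher bound for linear models} \cite{bbl}. Given $m_y$ independent points of class $y$, each one-sided deviation of the empirical reward from its mean is at most $2L_rR_\X R_\W/\sqrt{m_y}+B_r\sqrt{2\kappa/m_y}$, uniformly over $\W$, with probability at least $1-e^{-\kappa}$.
\end{itemize}

\begin{lem}
\label{lem:dev}
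Consider $m$ fresh points and $\kappa\ge1$. Put $m'=m+\kappa/p$ and $\err=M\big(\sqrt{\kappa/m}+\kappa/(m\sqrt p)\big)$. Let $\lambda_t\in[0,1]$ and $\w_t\in\W$ be determined before point $t$ is seen. Let $c_t=\lambda_t/\sqrt p$ if $y_t=1$, and $c_t=(1-\lambda_t)/\sqrt n$ otherwise.
\begin{enumerate}
\item For each fixed sign, with probability at least $1-e^{-\kappa}$, $\pm\frac1m\sum_tV_{\lambda_t}(\vr_t(\w_t)-\vR(\w_t))\le2\,\err$.
\item With probability at least $1-e^{-\kappa}$, $\sum_tc_t^2\le2m'$. On this event, if the $\w_t$ follow \eqref{eq:ascent} with step $R_\W/(L_rR_\X\sqrt{m'})$, then $\frac1m\sum_tV_{\lambda_t}(\vr_t(\w)-\vr_t(\w_t))\le3\,\err$ for all $\w\in\W$.
\item If $mp\ge8\kappa$, then with probability at least $1-6e^{-\kappa}$ each class $y$ has at least $p_ym/2$ points and the class-wise means satisfy $\sup_{\w\in\W}\|\hat\vR(\w)-\vR(\w)\|_\star\le3\,\err$.
\end{enumerate}
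\end{lem}
\begin{proof}
We have $V_{\lambda_t}(\vr_t(\w))=c_t\,r(\w^\top\x_t,y_t)$ and $0\le c_t\le1/\sqrt p$. Given the past, $\E c_t^2=\lambda_t^2+(1-\lambda_t)^2\le1$.

In part 1, the differences are at most $2M/\sqrt p$ in absolute value and have conditional variance at most $M^2$. Freedman's inequality gives the claim.

In part 2, $c_t^2\le1/p$ and, given the past, $\E c_t^4\le1/p$. Freedman's inequality gives $\sum_tc_t^2\le m+\sqrt{2m\kappa/p}+2\kappa/(3p)\le2m'$. The supergradients have norm at most $c_tL_rR_\X$, so the regret is at most $3L_rR_\X R_\W\sqrt{m'}$. It remains to note that $M\sqrt{m'}/m\le\err$.

In part 3, the Chernoff bound gives $m_y\ge p_ym/2$ for both classes, except with probability $2e^{-\kappa}$. Condition on the labels and apply the Rademacher bound to both classes and both signs. The deviation for class $y$ is at most $2M\sqrt{\kappa/m_y}\le3M\sqrt{\kappa/(p_ym)}$.
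\end{proof}

We record some consequences of \eqref{eq:schedule}. They use $\alpha\le M\sqrt p$ and $\alpha\le\Delta_j\le3M$ for $j<E$. With $m=m_j$ and $\kappa=\kappa_j$,
\begin{equation}
\label{eq:err}
\err\le\frac{\sqrt{\alpha\Delta_j}}{128}+\frac{\alpha\Delta_j}{2^{14}M\sqrt p}\le\frac{\Delta_j}{64},\qquad\text{and}\qquad\sum_{j<E}30e^{-\kappa_j}\le\frac\delta2.
\end{equation}
In \fan we also have $\Delta_j\le3M\sqrt p$, so $m_jp\ge8\kappa_j$. Since $\Delta_{E-1-i}\ge(4/3)^i\alpha$, the number of points used by the epochs is at most
\[
\sum_{j<E}2m_j\le\frac{2^{16}M^2}{\alpha^2}\sum_{i\ge0}\Big(\frac34\Big)^i\Big(\log\frac1\delta+6+i\Big)=O\Big(\frac T{C^2}\Big).
\]
We choose $C$ large enough that this is at most $T/2$, and that $m=\lfloor T/2\rfloor$ and $\kappa=\log(12/\delta)$ satisfy $mp\ge8\kappa$ and $3\,\err\le\alpha/2$. On the failure events (for example, if a class is missing from a batch), the algorithms may return any model.

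\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

We prove an approximate version for arbitrary score distributions, so that it also applies to histograms.

\begin{lem}
\label{lem:search}
Let $s_+,s_-$ be random variables with $|s_\pm|\le R_\X R_\W$. For $a\in[0,1]$ and $t\in[-1,1]$ define
\[
\vS(a,t)=\big(\E\rho(as_++(1-a)tb),\ \E\rho(-as_--(1-a)tb)\big).
\]
Let $\z\in\cU$ satisfy $\z\le\vS(1,0)$ and $z_1,z_2\le\rho(b)$. For any $\tau\in(0,M]$, a pair with $\|\vS(a,t)-\z\|_\infty\le\tau$ exists and can be found with $O(M/\tau)$ evaluations of $\vS$.
\end{lem}
\begin{proof}
Restrict $a$ and $t$ to multiples of $1/\lceil2M/\tau\rceil$. Since $b\le R_\X R_\W$, one grid step changes each coordinate of $\vS$ by at most $\tau$. The coordinate $S_1$ is non-decreasing in $t$, and $S_2$ is non-increasing in $t$. By concavity of $\rho$,
\[
S_1(a,1)\ge aS_1(1,0)+(1-a)\rho(b)\ge z_1,\qquad\text{and likewise}\qquad S_2(a,-1)\ge z_2.
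\]
Let $t(a)$ be the smallest grid value with $S_1(a,t)\ge z_1$. Call $a$ \emph{feasible} if $S_2(a,t(a))\ge z_2$. Then $a=1$ is feasible, because $\vS(1,\cdot)$ is constant. We first find grid values $a,t,t'$ with
\begin{equation}
\label{eq:bracket}
\vS(a,t)\le\z+(\tau,\tau)\qquad\text{and}\qquad\vS(a,t')\ge\z-(\tau,\tau).
\end{equation}

\noindent\textbf{Case 1}: $0$ is feasible. Take $a=0$ and $t'=t(0)$. The function $\vS(0,\cdot)$ traces $\Gamma$, and $\z\in\cU$, so $\vS(0,t_0)\le\z$ for some real $t_0\in[-1,1]$. Let $t$ be the grid value nearest to $t_0$.\\

\noindent\textbf{Case 2}: $0$ is infeasible. Bisection finds adjacent grid values $a<a'$ with $a$ infeasible and $a'$ feasible. Take $t=t(a)$ and $t'=t(a')$. The second inequality in \eqref{eq:bracket} follows from $\vS(a',t')\ge\z$. For the first, $S_2(a,t)<z_2\le S_2(a,-1)$ shows that $t>-1$. Minimality of $t$ then gives $S_1(a,t)<z_1+\tau$.\\

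Suppose $t\le t'$. By monotonicity and \eqref{eq:bracket}, $S_2(a,\cdot)$ is within $\tau$ of $z_2$ on all of $[t,t']$. At the first grid value in $[t,t']$ where $S_1\ge z_1-\tau$, we also have $S_1\le z_1+\tau$. This is the required point. If $t>t'$, exchange the two coordinates and scan downwards from $t$.

Each $t(a)$ is found by bisection. The total number of evaluations is therefore $O(\log^2(2M/\tau))$ for the bisections and $O(M/\tau)$ for the scan.
\end{proof}

To prove Theorem~\ref{thm:convex}, let $s_\pm$ have the law of $\w^\top\x$ given $y=\pm1$. Then $\vS(a,t)=\vR(a\w+(1-a)t\vc)$, and this model lies in $\W$ by convexity. Letting $\tau\to0$ and using compactness and continuity gives the first claim. Hence $\A\cap\cU\subseteq\vR(\W_+)$, and the reverse inclusion holds by definition. For the hinge, $\Gamma=\{(t,-t):|t|\le1\}$. A point $\z\le(1,1)$ with $z_1+z_2\ge0$ dominates $(z_1,-z_1)\in\Gamma$, and every point of $\cU$ has $z_1+z_2\ge0$. This gives the last claim. \qed

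\section{Proof of Theorem~\ref{thm:fan}}
\label{app:fan}

We analyze the recalibration step first, and then the epochs.

\begin{lem}
\label{lem:recal}
Suppose $F$ is quasi-concave, the problem has an intercept, and $(\w,\hat\z)$ is a certificate independent of the last $\lfloor T/2\rfloor$ points. With probability at least $1-\delta/2$, the output of \recal satisfies
\[
F(\vR(\hat\w))\ge\min\Big\{F_{3\alpha}(\hat\z),\ \max_{\w'\in\W_+}F(\vR(\w'))\Big\}.
\]
The procedure takes $O(dT)$ time and $O(d+\sqrt T)$ memory.
\end{lem}
\begin{proof}
Recall that $\z=\hat\z-\alpha\vu$. Since $\z\le\vR(\w)$, we have $z_1,z_2\le\rho(b)$.\\

\noindent\textbf{Case 1}: $\z\in\cU$. Define $\vS$ from the two normalized histograms. Rounding changes each reward by at most $\alpha/2$. By Lemma~\ref{lem:dev} part 3, with probability at least $1-\delta/2$,
\[
\sn{\vS(a,t)-\vR(a\w+(1-a)t\vc)}\le\alpha\qquad\text{for all }a,t.
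\]
In particular $\z\le\vR(\w)-\alpha\vu\le\vS(1,0)$, so Lemma~\ref{lem:search} applies. As $\sn{\cdot}\le\|\cdot\|_\infty$, the triangle inequality gives $\sn{\vR(\hat\w)-\hat\z}\le3\alpha$. Therefore $F(\vR(\hat\w))\ge F_{3\alpha}(\hat\z)$.\\

\noindent\textbf{Case 2}: $\z\notin\cU$. Let $\cL=\Gamma-\R^2_+$. Both $\cL$ and $\cU$ are closed. Applying Theorem~\ref{thm:convex} to constant models shows that $\cL\cap\cU=\Gamma$.

We claim that $\cL\cup\cU$ contains every $\z'\le(\rho(b),\rho(b))$. If $\z'\notin\cL$, then comparison with the endpoints of $\Gamma$ gives $z'_1,z'_2>\rho(-b)$. So $(\rho(tb)-z'_1)-(\rho(-tb)-z'_2)$ is negative at $t=-1$ and positive at $t=1$. At a root $t$ we have $\vR(t\vc)-\z'=(s,s)$ for some $s$. Since $\z'\notin\cL$, we have $s<0$, and so $\z'\in\cU$.

Now let $\w'\in\W_+$. The segment from $\z\in\cL$ to $\vR(\w')\in\cU$ is connected and is covered by these two closed sets. It therefore contains a point of $\Gamma$. By quasi-concavity, the value of $F$ at that point is at least $\min\{F(\z),F(\vR(\w'))\}$. Finally, $F(\z)\ge F_{3\alpha}(\hat\z)$.\\

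The histograms have $O(M/\alpha)=O(\sqrt T)$ bins. The search thus makes $O(\sqrt T)$ evaluations, each of cost $O(\sqrt T)$.
\end{proof}

The next lemma controls the rounding in line 10 of \fan. Its point is that the set $\Theta_f$ has constant size and does not depend on $g$ or $\theta$.

\begin{lem}
\label{lem:four}
Let $\Theta=\{1,\frac12,\dots,2^{-k}\}$, and let $f:[0,1]\to\R$ be $2^{k-1}\Delta$-Lipschitz with $f(0)\le\Delta$. There is a set $\Theta_f\subseteq\Theta$ of at most four points with the following property. Let $g\le f$ be convex and $2^{k-1}\Delta$-Lipschitz, with $g\ge f-\Delta/4$ on $\Theta_f$. If $g(\theta)\le0$, then $f(\theta^-)\le\frac34\Delta$, where $\theta^-$ is the largest element of $\Theta$ not exceeding $\max\{\theta,2^{-k}\}$.
\end{lem}
\begin{proof}
Let $\theta_1$ be the largest point of $\Theta$ with $f(\theta_1)\le2\Delta$. It exists because $f(2^{-k})\le\frac32\Delta$. Let $\theta_2$ be the largest point of $\Theta\cap[0,\theta_1/4]$ with $f(\theta_2)>\frac34\Delta$, if there is one. Set
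\[
\Theta_f=\{2\theta_1,\ \theta_1,\ \theta_1/2,\ \theta_2\}\cap\Theta.
\]

We always have $2\theta^->\theta$. Moreover $g(\theta^-)\le\Delta/2$. For $\theta<2^{-k}$ this follows from the Lipschitz bound. Otherwise $\theta^-\le\theta$, and convexity gives $g(\theta^-)\le(1-\theta^-/\theta)\Delta\le\Delta/2$.

Suppose $\theta^-\ge2\theta_1$. Then $2\theta_1\in\Theta_f$ and $2\theta_1\le\theta$. Hence $g(2\theta_1)\le\max\{g(0),g(\theta)\}\le\Delta$, and so $f(2\theta_1)\le\frac54\Delta$. This contradicts the choice of $\theta_1$.

If $\theta^-\in\Theta_f$, then $f(\theta^-)\le g(\theta^-)+\Delta/4\le\frac34\Delta$, as required.

In the remaining case, $\theta^-\le\theta_1/4$ and $\theta^-\notin\Theta_f$. If $f(\theta^-)>\frac34\Delta$, then $\theta_2$ exists and $\theta<2\theta^-\le\theta_2\le\theta_1/4$. Convexity of $g$ on $[\theta,\theta_1]$ gives
\[
g(\theta_2)\le\frac{\theta_2-\theta}{\theta_1-\theta}\cdot2\Delta\le\frac{\theta_2}{\theta_1}\cdot2\Delta\le\frac\Delta2.
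\]
Thus $f(\theta_2)\le\frac34\Delta$, which contradicts the choice of $\theta_2$.
\end{proof}

\begin{lem}
\label{lem:cert}
For any quasi-concave $F$, with probability at least $1-\delta/2$, the pair $(\tilde\w,\hat\z)$ in line 12 of \fan is a certificate and $F_{3\alpha}(\hat\z)\ge\max_{\w\in\W}F_{4\alpha}(\vR(\w))$.
\end{lem}
\begin{proof}
We first check that the algorithm is well defined. The maximum in line 6 is attained, since $G$ is upper semicontinuous and equals $-\infty$ outside a compact set. The set $\{G>G(\hat\z_j)\}$ is convex and disjoint from $\A_j$. If it is empty, any $\mu$ works in line 8. Otherwise there is a nonzero linear functional whose supremum on $\A_j$ is at most its infimum on this set. Its coefficients are non-negative, because $\A_j$ is closed under decreasing a coordinate. So it is a positive multiple of some $V_\mu$.

Let $\w^*$ maximize $F_{4\alpha}\circ\vR$, and put $\z^*=\vR(\w^*)-\alpha\vu$. Then $\sn{\z^*}\le2M$ and $G(\z^*)\ge F_{4\alpha}(\vR(\w^*))$. Define
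\[
\phi(\lambda)=\max_{\w\in\W}V_\lambda(\vR(\w)-\z^*),\qquad\hat\phi_j(\lambda)=\max_{\lambda'\in\Lambda}V_\lambda(\z_{\lambda'}-\z^*),
\]
where $\Lambda$ and $\z_{\lambda'}$ are those of epoch $j$. Both functions are convex. Both are $8M$-Lipschitz, since the arguments of $V_\lambda$ have $\sn{\cdot}$-norm at most $4M$. Line 3 ensures $8M\le2^{k-1}\Delta_j$. Taking $\w=\w^*$ shows that
\begin{equation}
\label{eq:floor}
\phi(\lambda)\ge\alpha\qquad\text{for all }\lambda\in[0,1].
\end{equation}
Also, $\phi(\lambda_0)=\phi(1)\le2M\sqrt p+\alpha\le\Delta_0$.

Condition on the points seen before epoch $j$. If $\phi(\lambda_j)\le\Delta_j$, apply Lemma~\ref{lem:four} to $f(\theta)=\phi((1-\theta)\lambda_j+\theta\beta)$ for $\beta=0$ and for $\beta=1$. This selects at most eight \emph{test weights} in $\Lambda$, before any point of the epoch is drawn. If $\phi(\lambda_j)>\Delta_j$, select none.

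For a test weight $\lambda$, apply Lemma~\ref{lem:dev} part 2, and apply part 1 both to the iterates and to a fixed maximizer of $V_\lambda\circ\vR$. With Jensen's inequality and \eqref{eq:err}, this shows that, except with probability $3e^{-\kappa_j}$,
\begin{equation}
\label{eq:copy}
V_\lambda(\vR(\bar\w_\lambda))\ge\max_{\w\in\W}V_\lambda(\vR(\w))-7\Delta_j/64.
\end{equation}
By Lemma~\ref{lem:dev} part 3, except with probability $6e^{-\kappa_j}$,
\begin{equation}
\label{eq:valid}
\vR(\bar\w_\lambda)-\tfrac{\Delta_j}8\vu\le\z_\lambda\le\vR(\bar\w_\lambda)\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
An epoch thus fails with probability at most $30e^{-\kappa_j}$. By \eqref{eq:err}, with probability at least $1-\delta/2$ no epoch fails. We work on this event.

By \eqref{eq:valid} and the concavity of $P$ and $N$, every $(\tilde\w_j,\hat\z_j)$ is a certificate. Also $\hat\phi_j\le\phi$ by \eqref{eq:valid}, and $\hat\phi_j\ge\phi-\Delta_j/4$ at the test weights by \eqref{eq:copy} and \eqref{eq:valid}.

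Suppose that $G(\hat\z_j)<G(\z^*)$ for every $j<E$. Then line 8, applied to $\z^*$, gives $\hat\phi_j(\mu)\le0$ in every epoch. If $\phi(\lambda_j)\le\Delta_j$, Lemma~\ref{lem:four} with $g(\theta)=\hat\phi_j((1-\theta)\lambda_j+\theta\beta)$ gives $\phi(\lambda_{j+1})\le\Delta_{j+1}$. By induction $\phi(\lambda_E)\le\Delta_E<\alpha$, contradicting \eqref{eq:floor}. Hence
\[
F_{3\alpha}(\hat\z)\ge G(\hat\z)\ge G(\z^*)\ge F_{4\alpha}(\vR(\w^*)).\qedhere
\]
\end{proof}

We can now finish the proof of the theorem. Recall that $4\alpha=\epsilon_T$. If $F$ is monotone, then $F(\vR(\tilde\w))\ge F(\hat\z)\ge F_{3\alpha}(\hat\z)$, and Lemma~\ref{lem:cert} gives part 1. Otherwise, Lemmas~\ref{lem:recal} and~\ref{lem:cert} give, with probability at least $1-\delta$,
\[
F(\vR(\hat\w))\ge\min\Big\{\max_{\W}F_{\epsilon_T}\circ\vR,\ \max_{\W_+}F\circ\vR\Big\}.
\]
Both terms are at least $\max_{\W_+}F_{\epsilon_T}\circ\vR$. If $F\circ\vR$ has an informative maximizer, the second term is at least the first. Together with Section~\ref{sec:measures}, this gives part 2. The resource bounds follow because $E$ and $|\Lambda|$ are $O(\log(M/\alpha))=O(\log T)$. \qed

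\section{Proof of Theorem~\ref{thm:trim}}
\label{app:trim}

Let $\w^*$ maximize $F\circ\vR$ over $\W$, with value $F^*$. The function $F$ is $L$-Lipschitz in $\sn{\cdot}$ on $\{\sn{\z}\le3M\}$, which contains every point where we use this property. We show that at the start of epoch $j$,
\begin{equation}
\label{eq:invariant}
\hat\z\le\vR(\tilde\w)\qquad\text{and}\qquad F^*\le\bar v\le F(\hat\z)+L\Delta_j.
\end{equation}
This holds for $j=0$, because $\sn{\vR(\w)}\le M$ for every model.

Consider an epoch with $K\ne\emptyset$, and write $m=m_j$. We use five events from Lemma~\ref{lem:dev}:
\begin{itemize}
\item part 2, for the weights $\lambda_t$ and for the constant weight $\frac12$;
\item part 1 with the minus sign, for the weights $\lambda_t$ and the fixed model $\w^*$;
\item part 1 with the plus sign, for the iterates $\w_t$ and each of the constant weights $0$ and $1$.
\end{itemize}
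By \eqref{eq:err}, they hold in all epochs with probability at least $1-\delta/2$.\\

\noindent\textbf{Case 1}: the epoch sets $\bar v\leftarrow v$. Suppose that $F^*\ge v$. Then $\vR(\w^*)\in K$, so $K\ne\emptyset$ and $V_{\lambda_t}(\vR(\w^*)-\z_t)\ge0$ for all $t$. Therefore
\[
\bar V\ge\frac1m\sum_tV_{\lambda_t}(\vr_t(\w^*)-\z_t)-3\,\err\ge-5\,\err\ge-\Delta_j/4,
\]
and the epoch would not have changed $\bar v$. So $F^*<v\le F(\hat\z)+\frac34L\Delta_j$, and \eqref{eq:invariant} is preserved.\\

\noindent\textbf{Case 2}: the epoch replaces the certificate. The affine function $\lambda\mapsto V_\lambda(\vd_t)$ has slope at most $3M/\sqrt{p_{y_t}}$ in absolute value. The event for the constant weight $\frac12$ says that $\sum_t1/p_{y_t}\le8m'_j$. So the squared slopes sum to at most $72M^2m'_j$, and the gradient descent on $\lambda$ has regret at most $9M\sqrt{m'_j}\le9m\cdot\err$. By Jensen's inequality, for $\beta\in\{0,1\}$,
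\[
V_\beta(\vR(\bar\w)-\bar\z)\ge\frac1m\sum_tV_\beta(\vd_t)-2\,\err\ge\bar V-11\,\err\ge-\Delta_j/2.
\]
Thus $\bar\z-\frac{\Delta_j}2\vu\le\vR(\bar\w)$. Since $K$ is convex, $F(\bar\z)\ge v$. Hence $F(\bar\z-\frac{\Delta_j}2\vu)\ge\bar v-\frac34L\Delta_j$, and \eqref{eq:invariant} is preserved.\\

After the last epoch we have a certificate with $F(\hat\z)\ge F^*-L\alpha$, and so $F_{3\alpha}(\hat\z)\ge F^*-L\epsilon_T$. Monotonicity or Lemma~\ref{lem:recal} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:count} and Corollary~\ref{cor:two}}
\label{app:count}

We work on the event of Lemma~\ref{lem:cert} and put $\z=\hat\z-\alpha\vu$. If $\hat p(\z)\notin[0,1]$, then $F_{3\alpha}(\hat\z)=-\infty$. The benchmark is then $-\infty$ as well, and any classifier will do. So assume $\hat p(\z)\in[0,1]$.

Attach an independent uniform $\omega\in[0,1]$ to each point. Let $h_\vartheta$ predict $+1$ when $(\tilde\w^\top\x,\omega)$ exceeds $\vartheta$ in the lexicographic order. These are threshold classifiers. Their positive regions are nested, so the family has VC dimension at most one. Let $\hat\vC$ denote the class-wise empirical rates on the last $m=\lfloor T/2\rfloor$ points, of which $m_y$ are in class $y$.

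For a family of VC dimension one, the uniform deviation on $m_y$ points is $O(\sqrt{\log(2/\delta)/m_y})$ with probability at least $1-\delta/8$ \cite{bbl}. By the Chernoff bound, $m_y\ge p_ym/2$ for both classes with probability at least $1-\delta/4$. Recall that $M\ge1$. For large $C$ we therefore have, with probability at least $1-\delta/2$,
\[
\sup_\vartheta\|\hat\vC(h_\vartheta)-\vC(h_\vartheta)\|_\star\le\alpha/2\qquad\text{and}\qquad\sqrt{p_y}/m_y\le\alpha/2\quad\text{for both }y.
\]

As $\vartheta$ decreases, $\hat\vC(h_\vartheta)$ visits the vertices of a staircase from $(0,1)$ to $(1,0)$. Almost surely there are no ties, so each step has $\sn{\cdot}$-length at most $\alpha/2$. Along the staircase, the first coordinate is non-decreasing, the second is non-increasing, and $\hat p$ moves continuously from $0$ to $1$. Let $\z'$ be the point on it with $\hat p(\z')=\hat p(\z)$. We output a classifier $h$ corresponding to a vertex nearest to $\z'$. Then $\vC(h)=\z'+\ve$ with $\sn{\ve}\le\alpha$.

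Since $\hat p(\z')=\hat p(\z)$, we have $\z'=\z+s\cdot(n,p)$ for some real $s$. We claim that $s\ge0$. The family contains the classifier $h_0$ that predicts $+1$ exactly when $\tilde\w^\top\x>0$. The hinge reward is at most the indicator that $h_0$ is correct, so
\[
\hat\vC(h_0)\ge\vC(h_0)-\alpha\vu\ge\vR(\tilde\w)-\alpha\vu\ge\z.
\]
Every point of the staircase is at least $\hat\vC(h_0)$ in one of its two coordinates. In that coordinate $\z'$ is at least $\z$, which proves the claim.

Adding $s\cdot(n,p)$ preserves $\hat p$ and does not decrease $\ba$. As $F$ is hybrid,
\[
F(\vC(h))\ge F(\z+\ve)\ge F_{3\alpha}(\hat\z),
\]
and Lemma~\ref{lem:cert} proves the theorem. \qed\\

For the corollary, note that the given $F$ is hybrid, and that it equals $-\infty$ when $\hat p\notin[0,1]$ because $\sqrt2\,\epsilon_T\le p/2$. A perturbation with $\sn{\ve}\le\epsilon_T$ changes $\hat p$ by at most $(\sqrt p+\sqrt n)\epsilon_T\le\sqrt2\,\epsilon_T$, and changes $\ba$ by at most $\epsilon_T/\sqrt p$. Hence $\max_\W F_{\epsilon_T}\circ\vR\ge\ba^*-\epsilon_T/\sqrt p$. By the two theorems, each output has at least this value of $\ba$ and satisfies $|\hat p-p|\le\sqrt2\,\epsilon_T\le p/2$. Finally, $\log x\le x-1$ gives
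\[
\kld(p,\hat p)\le\frac{(p-\hat p)^2}{\hat p(1-\hat p)}\le\frac{8\epsilon_T^2}{pn}.
\]
This proves the corollary. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the two-point method. Let $\gamma_y=4\epsilon/\sqrt{p_y}\le\frac13$, and let $z_{(y)}$ be the coordinate of $\z$ that belongs to class $y$. For $\sigma=\pm1$, define $\D_\sigma$ as follows. Draw $y$ with prevalence $p$, draw $\xi\in\{-1,+1\}$ with mean $\sigma\gamma_y$, and set
\[
\x=y\cdot\big(\xi/4,\ z_{(y)}-\gamma_y/4\big).
\]
Then $\|\x\|_2\le1$ and $|\w^\top\x|\le1$ on $\W$. So $M\le3$, the hinge reward is linear, and
\[
\vR(\w)=\z+(\sigma w_1-1)\,\epsilon\vu.
\]
For monotone $F$ it follows that $\max_\W F_\epsilon\circ\vR=F(\z-\epsilon\vu)$, and that any model with $\sigma w_1\le0$ has at most this value.

The Kullback-Leibler divergence between the laws of the two streams is
\[
D=T\sum_yp_y\gamma_y\log\frac{1+\gamma_y}{1-\gamma_y}\le3T\sum_yp_y\gamma_y^2=96\,T\epsilon^2\le\log\frac1{4\delta}.
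\]
By the Bretagnolle--Huber inequality \cite{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-D}\ge2\delta$. So for some $\sigma$, the event $\sigma\hat w_1\le0$ has probability at least $\delta$ under $\D_\sigma$. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

We reduce from finding a maximum cut in a simple graph, which is NP-hard \cite{gjs}. Let the graph have $\nu$ vertices and maximum cut $k^*\ge1$. Orient its edges arbitrarily, and let $\mathbf a_i$ be the signed incidence vector of vertex $i$. Then $\|\mathbf a_i\|_2\le\sqrt\nu$, and $\|\sum_i\sigma_i\mathbf a_i\|_2=2\sqrt{\mathrm{cut}(\sigma)}$ for $\sigma\in\{\pm1\}^\nu$.

Let $H=4\nu^2$. Let $\boldsymbol\xi=\pm H\mathbf a_i$, with a uniformly random vertex and sign, and put $\psi(\vv)=\E|\vv^\top\boldsymbol\xi|$. The maximum of $\psi$ over the unit ball is $\psi^*=2H\sqrt{k^*}/\nu$. Suppose $\|\vv\|_2\le1$ and $\psi(\vv)\ge\psi^*-3$. Then the signs $\sigma_i$ of $\vv^\top\mathbf a_i$ satisfy
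\[
2\sqrt{\mathrm{cut}(\sigma)}\ge\sum_i|\vv^\top\mathbf a_i|\ge2\sqrt{k^*}-\frac3{4\nu}>2\sqrt{k^*-1},
\]
because $2\sqrt{k^*}-2\sqrt{k^*-1}\ge1/\sqrt{k^*}\ge1/\nu$. So $\sigma$ is a maximum cut, and it suffices to find such a $\vv$.\\

\noindent\textbf{Part 1}: Let $p=1/(4H\nu)$. Positives have $\x=\boldsymbol\xi$ and negatives have $\x=\mathbf 0$. Put $\chi(\w)=\E(|\w^\top\boldsymbol\xi|-1)_+$, so that $\psi-1\le\chi\le\psi\le H\sqrt\nu$. We have $N(\w)=0$ and, by the symmetry of $\boldsymbol\xi$, $P(\w)=-\chi(\w)/2$. Therefore
\[
\hat p=n-p\,\chi(\w)/2\in[3/4,\ 1-p].
\]
Additive smoothing replaces each prevalence $q$ by $(q+s)/(1+2s)$. On the above interval, the derivative of the smoothed divergence with respect to $\hat p$ is at least $4(\hat p-p)/(1+2s)^2\ge\frac12$. A $(p/4)$-maximizer $\w$ of NegKLD thus has $\chi(\w)\ge\max\chi-1$, and hence $\psi(\w)\ge\psi^*-2$.

On this instance the arguments of both logarithms are at least $p$. Continuing the logarithms linearly below $p$ leaves the objective unchanged, and gives the polynomial Lipschitz and smoothness constants mentioned after the theorem.\\

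\noindent\textbf{Part 2}: Let $\x=(\boldsymbol\xi,1)$, and let $y$ be uniform and independent of $\x$. This problem has an intercept. For $\w=(\vv,w_0)$ in the unit ball,
\[
F(\vR(\w))=-\E\big[\min\{1,\w^\top\x\}+\min\{1,-\w^\top\x\}\big]=\E(|\w^\top\x|-1)_+\in[\psi(\vv)-2,\ \psi(\vv)].
\]
A $1$-maximizer therefore has $\psi(\vv)\ge\psi^*-3$.\\

In both parts, $d,M,1/p$ and $1/\epsilon$ are polynomial in $\nu$, and the distribution can be sampled efficiently. An algorithm as in the statement would find a maximum cut with probability $2/3$ in polynomial time. Since the size of a cut can be checked, this implies $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
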